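# Weighted Differential Description Length: Sharp Rates for Estimating Generalization Error in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential description length (DDL) estimates generalization error by subtracting two codelengths of the training data. Its mean squared error was previously approximated for a fixed number $K$ of feature values. This paper determines the worst case error, up to absolute constants, for every $K$, every sample size $n$ and every split point. When $K\ge n$, the best split gives order $n^{-2/3}$, and no average of the sequential losses with nonnegative weights does better. We then give explicit signed weights that reduce the error to order $\ln^2 n/n$ using the same codelengths. When $K/\sqrt n\to\infty$, these weights are asymptotically minimax, including the leading constant, among all linear combinations of prefix codelengths. They also give a dimension-free guarantee for linear regression trained by one pass of stochastic gradient descent.

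## 1 Introduction

A sequential coder pays for each label before learning from it, so its codelength carries information about out-of-sample performance (Dawid, 1984; Rissanen, 1986). Abolfazli, Høst-Madsen and Zhang (2019) used this to estimate the generalization error $G_n$ of a predictor trained on $n$ samples. Their estimate $\hat G_m$, the differential description length, is the codelength per sample of the last $n-m$ labels. For $K$ feature values and binary labels, they expanded the error at fixed $K$ and discarded the remainders. In bits, this gave

$$
E(\hat G_m-G_n)^2\approx\Big(\frac{K}{2(n-m)}\log\frac nm\Big)^2+\frac{f(K)}{n-m}+\cdots,\qquad f(K)\le2, \tag{1}
$$

and a best $m$ of order $K^2\ln n$. That choice exceeds $n$ once $K$ is of order $\sqrt n$. We ask how accurately the codelengths can estimate $G_n$ when $K$ is unrestricted.

Related estimates have been studied under other names. Progressive validation (Blum et al., 1999) controls the average risk of the intermediate predictors. Bayesian forms of DDL appear in Fong and Holmes (2020) and Lotfi et al. (2022). Sliding windows, fading factors (Gama et al., 2013) and rolling validation (Zhang and Lei, 2023) emphasize recent losses through nonnegative weights. Pardeshi et al. (2025) use additional evaluations, scoring each sample with two predictors.

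We first replace (1) by a two-sided finite-sample bound, and show that all nonnegative averages share the limitation of DDL. We then remove this limitation with signed weights and find the exact leading term of the best possible error.

The improvement is possible because the learning curve is analytic in the right half-plane. The closest earlier result is due to Brown and Grabovsky (2024, Theorem 4.1). They showed that a function in the unit ball of the Hardy space of that half-plane, with $L^2(0,1)$ norm at most $\epsilon$, has largest possible value asymptotic to $(\sqrt2/\pi)\epsilon|\ln\epsilon|$ at the point $1$. Their constant reappears below. Wang and Xu (2027) apply related continuation arguments to ridge bias curves, and band-limited kernels are classical in the estimation of analytic functions (e.g., Golubev and Levit, 1996). Our setting requires two further steps: the losses are dependent, and the lower bound must be built from learning curves that the coder actually produces.

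## 2 Theory

The samples $z_i=(x_i,y_i)$, $i=1,\dots,n$, are iid from an arbitrary distribution $P$ on $\{1,\dots,K\}\times\{0,1\}$. We write $p_x$ and $p_{xy}$ for the marginal and joint probabilities, and omit cells of probability zero from sums.

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The $L^2$ norm of a random variable is $\|\cdot\|$, and the Euclidean norm of a vector is $|\cdot|$. Put

$$
k=\min(K,n),\qquad \rho=k/\sqrt n,\qquad \Lambda=\ln(1+\rho).
$$

### 2.1 Universal Source Coding and Weighted Differences

Let $N_x(t)$ and $N_{xy}(t)$ be the counts in the first $t$ samples. The KT coder (Krichevsky and Trofimov, 1981) has loss and generalization error

$$
l_t(z)=\ln\frac{N_x(t)+1}{N_{xy}(t)+1/2},\qquad G_t=E_z\,l_t(z),
$$

where $z$ is an independent test sample. Thus $G_t$ is random. Its mean $g_t=EG_t$ is the *learning curve*.

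Coding label $i$ costs $\ell_i=l_{i-1}(z_i)$, and the prefix codelengths are $C_U(t)=\sum_{i\le t}\ell_i$. For deterministic $w\in\mathbb R^n$, define

$$
\hat G_w=\sum_{i=1}^nw_i\ell_i,\qquad R(w)=\sup_PE(\hat G_w-G_n)^2 .
$$

This covers every linear combination of the $C_U(t)$. It also covers additive corrections, since $\ell_1=\ln2$. DDL is the case $\hat G_m=(C_U(n)-C_U(m))/(n-m)$, whose worst case error we call $R_m$.

We propose the following *weighted DDL*, where $J_\nu$ is the Bessel function of the first kind:

$$
\boxed{\;w_i^*=\Phi\Big(\frac in\Big)-\Phi\Big(\frac{i-1}n\Big),\qquad \Phi\Big(\frac1{\cosh\xi}\Big)=e^{-\xi^2}J_0(L\xi),\qquad\Phi(0)=0\;} \tag{2}
$$

Here $\xi\ge0$ and $L=1+\frac2\pi\big(\Lambda+5\ln(1+\Lambda)\big)$. The weights sum to one and do not depend on $P$. The estimate is a running sum, so it needs no training beyond the coding pass. Table 1 summarizes the rates proved below.

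| Method | Order of worst case error | When $K\ge n$ |
|---|---|---|
| DDL with the best $m$ | $(1+\rho^{2/3})/n$ | $n^{-2/3}$ |
| Best nonnegative average | $(1+\rho^{2/3})/n$ | $n^{-2/3}$ |
| Weighted DDL (2), and the best of all $w$ | $(1+\ln^2(1+\rho))/n$ | $\ln^2n/n$ |

*Table 1: Estimates based on one coding pass.*

### 2.2 Analysis

Let $\imath(z)=-\ln P(y|x)$ and $v(P)=\operatorname{var}\imath(z)$. Define

$$
\sigma_t^2=E\operatorname{var}_z l_t(z),\qquad V=\max_P\sigma_n^2,\qquad v_*=\max_{0<\theta<1}\theta(1-\theta)\ln^2\frac{1-\theta}\theta=0.439\ldots
$$

**Theorem 1.** *For all $K\ge1$ and $0\le m<n$,*

$$
R_m\asymp\frac1{n-m}+\Big(\frac kn\ln\frac{n+k}{m+k}\Big)^2, \tag{3}
$$

*and for every $P$,*

$$
\Big|\,\|\hat G_m-G_n\|-\sqrt{\frac{v(P)}{n-m}}\,\Big|\le\frac{CK}{n-m}\ln\frac{en}{m+1}. \tag{4}
$$

*Moreover, $\min_mR_m\asymp(1+\rho^{2/3})/n$. For $n$ above an absolute constant, every nonnegative $w$ with sum one has $R(w)\ge c(1+\rho^{2/3})/n$.*

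**Theorem 2.** *For all $n$, $K$ and $P$,*

$$
\sqrt n\,\|\hat G_{w^*}-G_n\|\le\frac{\sqrt2}\pi\sigma_n\Lambda+C\sqrt{1+\Lambda}. \tag{5}
$$

*Conversely, every $w\in\mathbb R^n$ satisfies*

$$
\sqrt{nR(w)}\ge\frac{\sqrt2}\pi\sqrt V\,\Lambda-C\sqrt{1+\Lambda}. \tag{6}
$$

*Here $c\le V\le3$ and $|\sqrt V-\sqrt{v_*}|\le5\sqrt{K/n}$. In particular, as $\rho\to\infty$,*

$$
R(w^*)\sim\inf_wR(w)\sim\frac{V}{2\pi^2n}\ln^2\frac{\min(K,n)^2}{n}.
$$

For example, take $K\approx n^b$ with $1/2<b<1$. The best DDL has error of order $n^{-(4-2b)/3}$, while (2) has error asymptotic to $v_*(2b-1)^2\ln^2n/(2\pi^2n)$. For fixed $K$, (4) identifies the variance coefficient in (1) as $v(P)$, whose maximum is $v_*$, or about $0.914$ squared bits.

The proofs start from the decomposition

$$
\hat G_w-G_n=\sum_iw_i\zeta_i+\sum_iw_i(G_{i-1}-g_{i-1})-(G_n-g_n)+B(w). \tag{7}
$$

The $\zeta_i=\ell_i-G_{i-1}$ are martingale differences with $\|\zeta_i\|=\sigma_{i-1}$, and $B(w)=\sum_iw_ig_{i-1}-g_n$ is the bias.

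#### 2.2.1 Fluctuations

**Lemma 1.** *For every $P$ and $0\le t\le n$:*

*(a) $\|l_t(z)\|^2\le3$.*

*(b) $|\sigma_n-\sigma_t|^2\le\|l_n(z)-l_t(z)\|^2\le3(n-t)/(t+1)$.*

*(c) $|\sigma_t-\sqrt{v(P)}|\le5\sqrt{K/(t+1)}$. Also, $\max_Pv(P)=v_*$.*

*(d) For $t\ge1$, $\operatorname{var}G_t\le t\|G_t-G_{t-1}\|^2\le C\min(1,K/t)/t$.*

*Proof.* We use $\ln^2u\le u+1/u-2$, whose right side is at most $u-1$ for $u\ge1$. For $N\sim\mathrm{Bin}(t,p)$ and $\lambda=(t+1)p$, the binomial theorem gives

$$
E\frac1{(N+1)\cdots(N+j)}\le\lambda^{-j},\qquad E\frac1{N+1}\ge\frac{1-e^{-\lambda}}\lambda. \tag{8}
$$

Throughout, $a\in\{1/2,1\}$.

(a) Conditioning on $N_x$ in (8) gives $Ee^{l_t(x,y)}\le2/P(y|x)$. Hence $\|l_t\|^2\le\sum p_{xy}(2/P(y|x)-1)\le3$.

(b) Centering over $z$ is an $L^2$ contraction, which gives the first inequality. The difference $l_n-l_t$ is a difference of two nonnegative terms $\ln(1+M/(N+a))$, with $M\sim\mathrm{Bin}(n-t,p)$ independent of $N$. Each has second moment at most $E[M/(N+a)]\le(n-t)/(a(t+1))$.

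(c) Put $u=(N+a)/\lambda$. Then $Eu\le1+1/\lambda$. Since $\frac1{N+a}\le\frac1{N+1}+\frac2{(N+1)(N+2)}$, we also have $Eu^{-1}\le1+2/\lambda$. Thus $E\ln^2u\le3/\lambda$. Now $l_t-\imath$ is a difference of two such logarithms. Averaging over cells gives $\|l_t-\imath\|\le(\sqrt3+\sqrt6)\sqrt{K/(t+1)}$.

Let $\theta_*<1/2$ attain $v_*$, and let $H_*$ be its binary entropy. Put

$$
\varphi(\theta)=\theta(\ln\theta+H_*)^2+(1-\theta)(\ln(1-\theta)+H_*)^2 .
$$

This is the variance of $\imath$ for a Bernoulli($\theta$) label, plus the squared distance of its entropy from $H_*$. Hence $\varphi(\theta_*)=v_*$ and $\varphi'(\theta_*)=0$. The derivative

$$
\varphi'(\theta)=\ln\tfrac\theta{1-\theta}\,\big[\ln(\theta(1-\theta))+2H_*+2\big]
$$

changes sign only once on $(0,1/2)$, from positive to negative. By symmetry, $\varphi\le v_*$. Therefore $v(P)\le\sum_xp_x\varphi(P(1|x))\le v_*$, with equality when $P(1|x)\equiv\theta_*$.

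(d) The first inequality is the Efron–Stein inequality $\operatorname{var}G_t\le\sum_i\|G_t-G_t^{(-i)}\|^2$, where $G_t^{(-i)}$ is computed without $z_i$, together with exchangeability.

For the second, $t(G_t-G_{t-1})$ is a difference of two terms

$$
Y=\lambda\ln\Big(1+\frac1{N+a}\Big)-1,
$$

one for the cell $x_t$ and one for the cell $z_t$. Given the cell, $N\sim\mathrm{Bin}(t-1,p)$ and $\lambda=tp$. We have

$$
\Big|\ln\Big(1+\frac1{N+a}\Big)-\frac1{N+1}\Big|\le\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac1{(N+1)^3}.
$$

By (8), $E(\lambda/(N+1)-1)^2\le6/\lambda+2e^{-\lambda}$ and $\lambda^2E(N+1)^{-4}\le6/\lambda$. Since $Y$ is bounded when $\lambda\le1$, it follows that $EY^2\le C\min(1,1/\lambda)$. Average over cells. ∎

The next lemma shows that large weights cannot be hidden by cancellation among the losses. Write $w'=(w_2,\dots,w_n)$.

**Lemma 2.** *We have $V\ge c$. There is an absolute $n_0$ such that $R(w)\ge c(|w'|^2+1/n)$ for all $n\ge n_0$ and all $w$.*

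*Proof.* Use one feature value and $P(y=1)=1/4$. Each $\sigma_t$ with $t\ge1$ is positive, and by Lemma 1(c) they have a positive limit. So $\sigma_t\ge c$, and $V\ge c$. Lemma 1(d) with $K=1$ gives $\|G_t-g_t\|\le C/(t+1)$.

Subtract from (7) its conditional expectation given $z_1,\dots,z_r$. This cannot increase its norm, so

$$
\sqrt{R(w)}\ge(c-C/\sqrt r)\,|(w_i)_{i>r}|-C/n.
$$

Fix an absolute $r$ that makes the coefficient positive. Then $|(w_i)_{i>r}|\le C(\sqrt{R(w)}+1/n)$. By the triangle inequality, the standard deviation of $\sum_{i=2}^rw_i\ell_i$ has the same bound.

The covariance matrix of $(\ell_2,\dots,\ell_r)$ is fixed. It is positive definite, because each $\ell_i$ has positive expected conditional variance given the past. Hence

$$
|w'|\le C\big(\sqrt{R(w)}+1/n\big).
$$

Still with one feature value, let $d_t$ be the learning curve for fair labels minus that for $y\equiv0$. Then $d_0=0$, $|d_t|\le\sqrt3$ and $d_n\ge\ln2-\ln(4/3)$. Subtracting the two biases gives

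$$
\ln(3/2)\le2\sqrt{R(w)}+\sqrt{3n}\,|w'|\le C\sqrt{nR(w)}+C/\sqrt n .
$$

Thus $R(w)\ge c/n$ for large $n$. This also absorbs the term $1/n$ in the bound on $|w'|$. ∎

#### 2.2.2 The learning curve

Call a sequence $(g_t)$ *$A$-regular* if $|g_1-g_0|\le nA$ and $g_t=f(t/n)$ for $1\le t\le n$, where $f$ is analytic on $\operatorname{Re}\tau>0$ and

$$
|f'(\tau)|\le A\,(1+|\tau|+1/\operatorname{Re}\tau)^3. \tag{9}
$$

**Lemma 3.** *For every $P$, the KT learning curve is $(Ck/n)$-regular, and $|g_t-g_{t-1}|\le C\min(1/t,K/t^2)$.*

*Proof.* We use Frullani's integral for the logarithm, as Merhav and Sason (2020) do for universal codes. Define

$$
h_a(u)=\frac{u(1-u)^{a-1}}{-\ln(1-u)}\quad(0<u<1),\qquad h_a(u)=0\quad(u\ge1).
$$

Substitute $u=1-e^{-r}$ in $\ln(1+N/a)=\int_0^\infty e^{-ar}(1-e^{-Nr})\,dr/r$. For $N\sim\mathrm{Bin}(t,p)$, this gives

$$
E\ln(N+a)=\ln a+\int_0^1\big(1-(1-pu)^t\big)h_a(u)\frac{du}u. \tag{10}
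$$

Since $\sum p_x=\sum p_{xy}=1$, we obtain

$$
g_t=\ln2+\int_0^1\big(1-(1-u)^t\big)\mu(u)\frac{du}u, \tag{11}
$$

$$
\mu(u)=\sum_xp_x\big(h_1(u/p_x)-1\big)-\sum_{x,y}p_{xy}\big(h_{1/2}(u/p_{xy})-1\big).
$$

Both $h_a$ are integrable and equal $1+O(u)$ near zero. Hence $\int_0^U|h_a-1|\le C\min(U,U^2)$ for all $U>0$. Summing over at most $3K$ cells gives $\int_0^U|\mu|\le C\min(U,KU^2)$. Integration by parts then yields

$$
\int_0^1e^{-ru}|\mu(u)|\,du\le C\min(1/r,K/r^2),\qquad r>0.
$$

This bounds $g_t-g_{t-1}=\int_0^1(1-u)^{t-1}\mu(u)\,du$ as claimed.

Formula (11) defines an analytic function $g(s)$ for $r=\operatorname{Re}s>0$. From $-\ln(1-u)/u\le1-\ln(1-u)$ we get

$$
-\frac{\ln(1-u)}u\,(1-u)^r\le(1+1/r)e^{-ru/2}.
$$

Therefore $|g'(s)|\le C(1+1/r)\min(1/r,K/r^2)$, which implies (9) for $f(\tau)=g(n\tau)$. ∎

#### 2.2.3 The error of DDL

*Proof of Theorem 1.* By Lemma 1, the three random terms in (7) have norm at most $C/\sqrt{n-m}$. The bias is

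$$
B=\sum_{t=m+1}^n\frac{t-m}{n-m}(g_{t-1}-g_t).
$$

Here $(t-m)/(n-m)\le t/n$, and Lemma 3 gives $|g_{t-1}-g_t|\le Ck/(t(t+k))$. Hence $|B|\le C\frac kn\ln\frac{n+k}{m+k}$, which proves the upper bound in (3).

For (4), let $S=\sum_{i=m+1}^n1/i\le\ln(en/(m+1))$. By Lemma 1(c), the norm of the martingale term is within $5\sqrt{KS}/(n-m)$ of $\sqrt{v(P)/(n-m)}$. The other three terms have norms at most $C\sqrt KS/(n-m)$, $C\sqrt K/n$ and $CKS/n$.

For the lower bounds, take $x$ uniform on $k$ values and $y\equiv0$. Then $g_t=E\,q(N)$, where $N\sim\mathrm{Bin}(t,1/k)$ and $q(N)=\ln\frac{N+1}{N+1/2}$. Since $q(N)-q(N+1)\ge\frac1{2(N+2)^2}$, Jensen's inequality gives

$$
g_{t-1}-g_t\ge\frac k{8(t+k)^2}. \tag{12}
$$

Set $h=n-m$, $a=m+k$ and $u=h/(a+h)$. Using $-\ln(1-u)\ge2u/(2-u)$,

$$
\sum_{j=1}^h\frac j{(a+j)^2}\ge\frac14\int_0^h\frac{r\,dr}{(a+r)^2}=\frac{-\ln(1-u)-u}4\ge\frac u8\ln\frac1{1-u}.
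$$

Thus $B\ge c\frac kn\ln\frac{n+k}{m+k}$. Lemma 2 gives $R_m\ge c/(n-m)$ for $n\ge n_0$. For smaller $n$, the bias bound already exceeds a positive constant. This proves (3).

The logarithm in (3) is at least $h/(2n)$, and is at most $2h/n$ if $h\le\lceil n/2\rceil$. So the problem is to minimize $1/h+k^2h^2/n^4$. The minimum over $1\le h\le n$ has order $(1+\rho^{2/3})/n$, attained at $h=\lceil n/(2+2\rho^{2/3})\rceil$.

Finally, let $w\ge0$ have sum one. If $\rho<1$, apply Lemma 2. Otherwise put $h=n/(2\rho^{2/3})$, and consider the indices with $n-i+1\le h$. If they carry at least half the weight, then $|w'|^2\ge1/(4h)$ and Lemma 2 applies. If not, (12) gives $B(w)\ge kh/(64n^2)$. In both cases $R(w)\ge c\rho^{2/3}/n$. ∎

#### 2.2.4 The error of weighted DDL

We use the following standard facts (Olver et al., 2010, Chapter 10). For $r>0$, we have $|J_0(r)|\le1$, $J_0'=-J_1$, and $|J_\nu(r)|\le Cr^{-1/2}$ for $\nu=0,1,2$. Also,

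$$
\int_0^\infty J_1(r)^2\frac{dr}r=\frac12,\qquad J_0(r)=\frac2\pi\int_1^\infty\frac{\sin(ru)}{\sqrt{u^2-1}}\,du. \tag{13}
$$

**Lemma 4.** *The weights (2) satisfy*

$$
|w^*|\le\frac{L+2}{\sqrt{2n}},\qquad\sum_i(w_i^*)^2\frac{n-i+1}i\le\frac{CL}n,\qquad\sum_i\frac{|w_i^*|}{\sqrt i}\le C\sqrt{\frac Ln}. \tag{14}
$$

*For every $A$-regular learning curve,*

$$
|B(w^*)|\le CA\big(L^5e^{-\pi L/2}+\sqrt L/n\big). \tag{15}
$$

*Proof.* Put $\tau=1/\cosh\xi$ and $b(\xi)=LJ_1(L\xi)+2\xi J_0(L\xi)$. Since $|d\tau/d\xi|=\sinh\xi/\cosh^2\xi\ge\xi e^{-\xi^2}$, we have, as positive measures,

$$
|\Phi'(\tau)|\,d\tau=|b|e^{-\xi^2}d\xi,\qquad\Phi'(\tau)^2d\tau\le b^2e^{-\xi^2}\frac{d\xi}\xi.
$$

Minkowski's inequality and (13) give $\int_0^1\Phi'^2\le(L+2)^2/2$. The bound $|b|\le C\sqrt{L/\xi}+2\xi$ gives

$$
\int_0^1\Phi'^2\,\frac{1-\tau}\tau\,d\tau\le CL,\qquad\int_0^1|\Phi'|\,\tau^{-3}d\tau\le C\sqrt L. \tag{16}
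$$

Let $I_i=((i-1)/n,i/n]$. Then $|w_i^*|\le\int_{I_i}|\Phi'|$ and $(w_i^*)^2\le n^{-1}\int_{I_i}\Phi'^2$. On $I_i$ we have $1/i\le1/(n\tau)$ and $(n-i)/i\le(1-\tau)/\tau$. Together with $L\le Cn$, these prove (14).

Summation by parts gives $B(w^*)=-\sum_i\Phi(i/n)(g_i-g_{i-1})$. For $i\ge2$, (9) implies

$$
\Big|\Phi(i/n)(g_i-g_{i-1})-\int_{I_i}\Phi f'\Big|\le\frac{CA}n\int_{I_i}|\Phi'|\tau^{-3}.
$$

For $i=1$, both terms on the left are $O(A/n)$, because $|\Phi(\tau)|\le C\tau^3$. By (16),

$$
B(w^*)=\int_0^\infty Z(\xi)J_0(L\xi)\,d\xi+O(A\sqrt L/n),\qquad Z(\xi)=e^{-\xi^2}\frac d{d\xi}f\Big(\frac1{\cosh\xi}\Big).
$$

The function $Z$ is odd, and is analytic for $|\operatorname{Im}\xi|<\pi/2$. Put $\beta=\pi/2-1/L$, so that $\cos\beta\ge1/(2L)$. For $|\operatorname{Im}\xi|\le\beta$ and $r=\operatorname{Re}\xi$,

$$
\cosh r\cos\beta\le|\cosh\xi|\le\cosh r,\qquad|\sinh\xi|\le\cosh r,\qquad\operatorname{Re}\frac1{\cosh\xi}\ge\frac{\cos\beta}{\cosh r}.
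$$

Thus $|Z(\xi)|\le CAL^5e^{-r^2}\cosh^2r$. Shifting the contour to $\operatorname{Im}\xi=\beta$ gives, for $\omega>0$,

$$
\Big|\int_0^\infty Z(\xi)\sin(\omega\xi)\,d\xi\Big|=\frac12\Big|\int_{\mathbb R}Z(\xi)e^{\mathrm i\omega\xi}d\xi\Big|\le CAL^5e^{-\beta\omega}.
$$

The partial integrals in the second formula of (13) are uniformly bounded, since $(u^2-1)^{-1/2}-1/u$ is integrable. We may therefore insert that formula and exchange the integrals. The result is

$$
\Big|\int_0^\infty Z(\xi)J_0(L\xi)\,d\xi\Big|\le CAL^5\int_1^\infty\frac{e^{-\beta Lu}}{\sqrt{u^2-1}}\,du\le CAL^5e^{-\pi L/2}.\qquad∎
$$

*Proof of (5).* By Lemma 1(b) and (14), the martingale term in (7) has norm at most $\sigma_n(L+2)/\sqrt{2n}+C\sqrt{L/n}$. By Lemma 1(d) and (14), the next two terms have norm at most $C\sqrt{L/n}$.

For the bias, use (15) with $A=C\rho/\sqrt n$. The choice of $L$ gives $\rho L^5e^{-\pi L/2}\le C$, so $|B(w^*)|\le C\sqrt{L/n}$. Substituting the value of $L$ proves (5). The assertions about $V$ follow from Lemmas 1 and 2. ∎

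#### 2.2.5 Optimality of the constant

The idea is that weights with small bias for every $P$ must also reproduce the endpoint value of a narrow peak at $t=n$. Reproducing that peak forces a large variance.

*Proof of (6).* We may assume that $\Lambda$ exceeds a large absolute constant and that $nR(w)\le\Lambda^2$, since otherwise (6) is immediate. Then $K\ge2$, $n\ge n_0$, and Lemma 2 gives $|w'|\le C\Lambda/\sqrt n$. Define

$$
\mathcal Lf=\sum_{i=2}^nw_if\Big(\frac{i-1}n\Big)-f(1),\qquad\text{so that}\qquad|\mathcal Lf|\le C\Lambda\sup_{[0,1]}|f|. \tag{17}
$$

Write $h=h_{1/2}$ and $\epsilon=\Lambda/\rho$. Note that $\Lambda/\sqrt n\le\epsilon$.

*Step 1: pairs of distributions.* For $0<\lambda\le n$, put $p=\lambda/n$. Give probability $p$ to each of $J=\min(K-1,\lfloor1/p\rfloor)$ features, and put any remaining mass on one more feature with label zero. Then $Jp\ge\frac k{2n}\min(\lambda,1)$.

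Compare fair labels with zero labels on these $J$ features. By (10), the two learning curves differ by

$$
Jp\int_0^1\big[(1-pu/2)^t-(1-pu)^t\big]h(u)\frac{du}u, \tag{18}
$$

which vanishes at $t=0$. Set

$$
\Psi(r)=\int_0^1(e^{-ru/2}-e^{-ru})h(u)\frac{du}u,\qquad D(\lambda)=\mathcal L[\tau\mapsto\Psi(\lambda\tau)].
$$

For integers $t\ge0$ and $0\le u\le1$, we have $|(1-u)^t-e^{-tu}|\le u$. So the integral in (18) is $\Psi(tp)+O(p)$. The function $\Psi$ is bounded on $[0,\infty)$, because $h$ is integrable and bounded near zero, and $\int_0^\infty(e^{-u/2}-e^{-u})\,du/u=\ln2$.

Each of the two biases is at most $\Lambda/\sqrt n$ in absolute value. Subtracting them, and using only (17) when $\lambda>n$, gives

$$
|D(\lambda)|\le C\epsilon\max(1,1/\lambda)+C\Lambda\min(1,\lambda/n),\qquad\lambda>0. \tag{19}
$$

*Step 2: small $\lambda$.* The function $D$ is entire, $D(0)=0$, and its $j$th Taylor coefficient has modulus at most $C\Lambda/j!$. Let $Q$ be the Taylor polynomial of $D(\lambda)/\lambda$ of degree $d=\lceil\Lambda\rceil$. Its error on $[0,1]$ is at most $C\Lambda/d!\le C\epsilon$.

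Put $\delta=1/(4d^2)$. By (19), $|Q|\le C\epsilon\Lambda^4$ on $[\delta,1]$. Markov's polynomial inequality, $\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|$, implies $\max_{[0,1]}|Q|\le2\max_{[\delta,1]}|Q|$. Hence $|D(\lambda)|\le C\epsilon\Lambda^4\lambda$ on $[0,1]$. Together with (19), this gives

$$
\int_0^\infty|D(\lambda)|\lambda^{-3/2}d\lambda\le C\Lambda^5/\rho. \tag{20}
$$

*Step 3: powers of $\tau$.* For $s=1/2+\mathrm i\omega$, Fubini's theorem and the gamma integral give

$$
\int_0^\infty D(\lambda)\lambda^{-s-1}d\lambda=\frac{\Gamma(1-s)(1-2^{-s})}s\,M(s)\,\mathcal L[\tau^s],\qquad M(s)=\int_0^\infty e^{-sr}h(e^{-r})\,dr.
$$

We need a lower bound on $|M(s)|$. The identity $h(1-e^{-2a})=\sinh a/a$ shows that $h$ is increasing on $(0,1)$ and at least one. So $e^{-r/2}(h(e^{-r})-1)$ is nonnegative, decreasing and integrable. Its sine transform is then nonnegative, by pairing successive half-periods. For $\omega>0$,

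$$
-\operatorname{Im}M(s)\ge\int_0^\infty e^{-r/2}\sin(\omega r)\,dr=\frac\omega{\omega^2+1/4}.
$$

Continuity, conjugate symmetry and $M(1/2)>0$ now give $|M(s)|\ge c/(1+|\omega|)$ for all real $\omega$. Also $|\Gamma(1-s)|^2=\pi/\cosh\pi\omega$ and $|1-2^{-s}|\ge c$. By (20),

$$
|\mathcal L[\tau^{1/2+\mathrm i\omega}]|\le C\Lambda^5\rho^{-1}(1+|\omega|)^2e^{\pi|\omega|/2}. \tag{21}
$$

*Step 4: a narrow peak.* The function $j(r)=2J_1(r)/r$ is even and entire. It satisfies $j(0)=1$, $j'(r)=-2J_2(r)/r$ and $|j(r)|\le e^{|\operatorname{Im}r|}$ (Olver et al., 2010, Chapter 10). Put

$$
L_0=\frac2\pi(\Lambda-9\ln\Lambda),\qquad F(\tau)=\frac{2\tau}{1+\tau}\,j(L_0\xi),\quad\cosh\xi=\frac1\tau,
$$

with $F(0)=0$. Note that $L_0\asymp\Lambda$ and $F(1)=1$.

For $\operatorname{Re}\tau>0$, there is a solution $\xi$ with $|\operatorname{Im}\xi|<\pi/2$, unique up to sign. Since $j$ is even, $F$ is analytic in this half-plane. Hence $e^{-r/2}F(e^r)$ is analytic for $|\operatorname{Im}r|<\pi/2$, and is bounded there by $Ce^{\pi L_0/2}e^{-|\operatorname{Re}r|/2}$. Contour shifting and Fourier inversion give

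$$
F(\tau)=\int_{\mathbb R}a(\omega)\tau^{1/2+\mathrm i\omega}d\omega,\qquad|a(\omega)|\le Ce^{\pi L_0/2}e^{-\pi|\omega|/2}.
$$

Apply (21) for $|\omega|\le\Lambda$ and (17) elsewhere. This gives $|\mathcal LF|\le Ce^{\pi L_0/2}\Lambda^8/\rho\le C/\Lambda$. With $F_i=F((i-1)/n)$, we have shown that

$$
\sum_iw_iF_i=1+O(1/\Lambda). \tag{22}
$$

We also have

$$
\sum_iF_i^2\le\frac{2n}{L_0^2}+C,\qquad\sum_iF_i^2\,\frac{n-i+1}i\le\frac{Cn}{\Lambda^3},\qquad\max_{1\le t\le n}\frac1t\sum_{i\le t}|F_i|\le\frac C{\Lambda^{3/2}}. \tag{23}
$$

For the first bound, $|d\tau/d\xi|\le\xi$ and (13) give $\int_0^1j(L_0\xi)^2d\tau\le2/L_0^2$. The Riemann sum has error at most $C/n$, because $j^2$ has finite variation on $[0,\infty)$. For the other two, $\xi^2\ge1-\tau$ and $|j(r)|\le Cr^{-3/2}$ give $|F(\tau)|\le C\Lambda^{-3/2}\tau(1-\tau)^{-3/4}$, and it remains to sum this bound.

*Step 5: the variance.* Choose $P$ with $\sigma_n^2=V$, and let $T=\sum_iF_i\zeta_i$. Lemma 1(b) and (23) give

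$$
\|T\|\le\frac{\sqrt{2n}}{L_0}\big(\sqrt V+C\Lambda^{-1/2}\big).
$$

For $i>t$, we have $E\zeta_iG_t=0$. For $i\le t$, the variable $\zeta_i$ is orthogonal to $G_t^{(-i)}$, so $|E\zeta_iG_t|\le C/t$ by Lemma 1(d). Hence $|E\,TG_t|\le C\Lambda^{-3/2}$ by (23).

Now use (7), the bound $\sum_{i\ge2}|w_i|\le C\Lambda$, and the fact that $G_0$ is constant:

$$
E\,T(\hat G_w-G_n)=\sum_iw_iF_i\sigma_{i-1}^2+O(\Lambda^{-1/2})=V+O(\Lambda^{-1/2}).
$$

The last equality follows from (22). Indeed, by Lemma 1(a,b), Cauchy–Schwarz and (23), replacing $\sigma_{i-1}^2$ by $V$ costs at most $C|w'|\sqrt n\,\Lambda^{-3/2}$.

Divide by $\|T\|$ and use Cauchy–Schwarz and $V\ge c$. We obtain

$$
\sqrt{nR(w)}\ge\frac{L_0}{\sqrt2}\big(\sqrt V-C\Lambda^{-1/2}\big),
$$

which implies (6) and completes the proof of Theorem 2. ∎

### 2.3 Use for model selection

Suppose there are $M$ candidate models. Each applies the KT coder to a fixed finite partition of an arbitrary feature space. Score all of them with the weights (2) for $k=n$, and select the smallest score.

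Every learning curve is $C$-regular, so the proof of (5) gives mean squared error at most $C\ln^2(1+n)/n$ for each candidate. The *regret* is the excess generalization error of the selected predictor over the best candidate. It is at most twice the largest estimation error, and therefore

$$
E[\text{Regret}]\le C\ln(1+n)\sqrt{M/n},
$$

however fine the partitions are.

The lower bound (6) concerns fixed weights applied to one coding pass. Leave-one-out cross-validation lies outside this class, because it evaluates predictors trained with each sample deleted in turn. For the KT coder these predictors are easy to compute, and the usual stability argument (cf. Kale et al., 2011) gives error $O(1/n)$. Indeed, by Lemma 1(b,d), the centered leave-one-out losses have pairwise covariance $O(1/n)$, and each $\|G_n^{(-i)}-G_n\|$ is $O(1/n)$. So the factor $1+\Lambda^2$ is the whole cost of using a single pass. This matters most for learners from which a sample cannot be cheaply deleted.

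## 3 Hyperparameter Selection in Machine Learning

The decomposition (7) and Lemma 4 apply to any sequential learner. To score a hyperparameter value by (2), it is enough that the learning curve is regular and that the fluctuations can be controlled. We verify both for stochastic gradient descent, where the hyperparameter is the step size.

### 3.1 Linear Regression

Let $x\sim\mathcal N(0,H)$ in $\mathbb R^d$, where $H$ has eigenvalues $\lambda_j>0$. Let $y=x^\top\theta^*+\eta$, with independent noise $\eta\sim\mathcal N(0,\sigma^2)$. Starting from a deterministic $\theta_0$, with step size $\gamma>0$, run

$$
\theta_t=\theta_{t-1}-\gamma r_tx_t,\qquad r_t=x_t^\top\theta_{t-1}-y_t.
$$

We take $\ell_t=r_t^2$, which is an affine function of the Gaussian codelength at fixed variance. With $e_t=\theta_t-\theta^*$, the generalization error is $G_t=\sigma^2+e_t^\top He_t$, and again $g_t=EG_t$.

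**Theorem 3.** *There is an absolute $c_0>0$ with the following property. If $\gamma\operatorname{tr}H\le c_0$, then for all $n$ and $d$, the weights (2) with $k=n$ satisfy*

$$
E(\hat G_{w^*}-g_n)^2\le CG_0^2\,\frac{\ln^2(1+n)}n,\qquad E(\hat G_{w^*}-G_n)^2\le CG_0^2\Big(\frac{\ln^2(1+n)}n+\gamma\lambda_{\max}\Big).
$$

The term $\gamma\lambda_{\max}$ accounts for the fluctuation of the last iterate. It is $O(1/n)$ whenever the effective rank $\operatorname{tr}H/\lambda_{\max}$ is at least of order $n$.

*Proof.* Take $c_0\le1/3$ and work in the eigenbasis of $H$. Put $s_{t,j}=e_{t,j}^2$ and $q_j=1-2\gamma\lambda_j+2\gamma^2\lambda_j^2$, so that $q_j\in[1/2,1-\gamma\lambda_j]$. The Gaussian fourth moment formula gives

$$
s_{t,j}=q_js_{t-1,j}+\gamma^2\lambda_jG_{t-1}+\gamma\varepsilon_{t,j}, \tag{24}
$$

where $\varepsilon_{t,j}$ is $-2r_te_{t-1,j}x_{t,j}+\gamma r_t^2x_{t,j}^2$ minus its conditional mean given the past.

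*Fluctuations.* Let $a=\max_{t\le n}\|G_t\|$ and $a_j=\max_{t\le n}\|s_{t,j}\|$, all of which are finite. Given the past, $r_t\sim\mathcal N(0,G_{t-1})$. For deterministic $b_j$, Hölder's inequality and Gaussian moments bound the conditional variance of $\sum_jb_j\varepsilon_{t,j}$ by

$$
CG_{t-1}\sum_jb_j^2\lambda_js_{t-1,j}+C\gamma^2G_{t-1}^2\Big(\sum_j|b_j|\lambda_j\Big)^2.
$$

By Cauchy–Schwarz and $\gamma\operatorname{tr}H\le1$,

$$
\Big\|\sum_jb_j\varepsilon_{t,j}\Big\|^2\le Ca\sum_jb_j^2\lambda_j(a_j+\gamma a). \tag{25}
$$

Iterating (24) now gives $a_j\le s_{0,j}+\gamma a+\sqrt{C\gamma a(a_j+\gamma a)}$, so $a_j\le2s_{0,j}+C\gamma a$. Hence $a\le2G_0+Cc_0a$. For small $c_0$, this yields $a\le4G_0$ and $\sum_j\lambda_j(a_j+\gamma a)\le CG_0$.

Iterating (24) also gives a Volterra equation, of the kind used for this algorithm by Collins-Woodfin and Paquette (2023):

$$
G_t-g_t=\sum_{i=1}^t\kappa_{t-i}(G_{i-1}-g_{i-1})+U_t,\qquad\kappa_l=\gamma^2\sum_j\lambda_j^2q_j^l,\qquad U_t=\sum_{i=1}^t\sum_j\gamma\lambda_jq_j^{t-i}\varepsilon_{i,j}.
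$$

The sequence $(\gamma\lambda_jq_j^l)_{l\ge0}$ has sum at most one and sum of squares at most $\gamma\lambda_j$. Martingale orthogonality, (25) and Young's convolution inequality therefore give, for every $u\in\mathbb R^n$,

$$
\Big\|\sum_tu_tU_t\Big\|\le CG_0|u|,\qquad\|U_t\|\le CG_0\sqrt{\gamma\lambda_{\max}}.
$$

Since $\sum_l\kappa_l\le\gamma\operatorname{tr}H\le1/2$, the sequence $G-g$ is the convolution of $U$ with a nonnegative sequence of sum at most two. Both bounds thus hold with $G_t-g_t$ in place of $U_t$. Also $\|\zeta_t\|^2=2EG_{t-1}^2\le CG_0^2$. Consequently,

$$
\operatorname{var}\hat G_{w^*}\le CG_0^2|w^*|^2,\qquad\operatorname{var}G_n\le CG_0^2\gamma\lambda_{\max}. \tag{26}
$$

*Bias.* Let $\lambda=(\lambda_j)$, $Q=\operatorname{diag}(q_j)$ and $W=Q+\gamma^2\lambda\lambda^\top$. Then $Es_t=WEs_{t-1}+\gamma^2\sigma^2\lambda$. Since $\lambda\lambda^\top\preceq(\operatorname{tr}H)H$, we have $I/2\preceq W\preceq I-\gamma H$.

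Let $\nu$ be the spectral measure on $[1/2,1)$ with $\int u^l\,d\nu=\gamma^2\lambda^\top W^l\lambda$. It satisfies

$$
\int\frac{d\nu(u)}{1-u}=\gamma^2\lambda^\top(I-W)^{-1}\lambda\le\gamma\operatorname{tr}H\le1.
$$

The identity $W^t-Q^t=\sum_{l<t}W^l(W-Q)Q^{t-1-l}$ gives

$$
g_t=\sigma^2\psi(t,1)+\sum_j\lambda_js_{0,j}\,\psi(t,q_j),\qquad\psi(t,q)=q^t+\int\frac{u^t-q^t}{u-q}\,d\nu(u),
$$

where the quotient is extended continuously at $u=q$. This expression is analytic in $t$. For $\operatorname{Re}t>0$ and $q\in[1/2,1]$, we claim that

$$
\Big|\frac{u^t-q^t}{u-q}\Big|\le\frac{4|t|}{(1-u)\operatorname{Re}t}.
$$

If $1-q\le(1-u)/2$, this holds because $|u-q|\ge(1-u)/2$. Otherwise the quotient is an average of $tr^{t-1}$ over values $1/2\le r\le1-(1-u)/2$. Its modulus is then at most $2|t|e^{-(1-u)\operatorname{Re}t/2}$, which again gives the claim.

It follows that $|g_t|\le5G_0|t|/\operatorname{Re}t$. Cauchy's estimate on a disc of radius $\operatorname{Re}\tau/2$ gives $|f'(\tau)|\le30G_0|\tau|/(\operatorname{Re}\tau)^2$ for $f(\tau)=g_{n\tau}$. So the learning curve is $30G_0$-regular.

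For $k=n$, (15) now gives $|B(w^*)|\le CG_0\sqrt{L/n}$, with $L\le C\ln(1+n)$. Combine this with (14) and (26). ∎

## 4 Conclusion

For the KT coder, a difference of two codelengths estimates generalization error at rate $1/n$ exactly when $K=O(\sqrt n)$. Beyond that point, every nonnegative average loses a factor of order $\rho^{2/3}$. Signed weights reduce this factor to order $\ln^2\rho$, and (2) attains the best leading constant among all fixed weights. The construction uses only the analyticity of the learning curve, which is why it also applies to one-pass linear regression. Whether the learning curves of neural networks have comparable regularity remains open.
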